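# Direct Causes and the Price of Surgery

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt exhibited a direct cause that a soft intervention detects although no surgical intervention on the observed variables does. We determine how large this advantage can be in finite acyclic models with latent confounders, for soft interventions that act only on the values of observed variables. If $N$ runs of such interventions on $k$ binary variables distinguish two models, then $O(9^kN^2)$ surgical runs do, and a single direct cause can make that many necessary. If the interventions may also record the values they overwrite, the optimal base is $6+4\sqrt2$, against surgeries chosen before each run. For a three-valued variable there is no bound.

## 1. Introduction

For Woodward (2003), $x$ is a direct cause of $z$ if manipulating $x$ makes a difference to $z$ while the remaining variables are held fixed. His manipulations are *surgical*: they replace the mechanism of a variable outright. In *Direct Cause*, Eberhardt gives two confounded binary models, one with an edge $x\to z$ and one without, that agree under every surgical intervention on the observed variables. A *soft* intervention separates them, assigning one event the probabilities 0.24856 and 0.24928. That intervention alters a mechanism at just one value of an unobserved parent, and Eberhardt stresses how unclear it is how to carry it out. He contrasts it with adding a fixed sum to everyone's income, which requires no knowledge of the causal structure.

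In this article we ask how far the example can be strengthened using only interventions of the second kind. For $k$ binary targets we find the optimal rates:

| soft intervention | largest gain in effect size | worst-case surgical runs needed to replace $N$ soft runs |
|---|---|---|
| modifies values | $3^k$ | $\Theta(9^kN^2)$ |
| modifies and records values | $4^k$ | $\Theta((6+4\sqrt2)^kN^2)$ |

The upper bounds hold for any two finite models with a common causal order. The lower bounds hold for pairs which, like Eberhardt's, differ only in the mechanism of $z$. We then consider assumptions that might close the gap. Sparsity, faithfulness and the absence of cancellation each leave it exponential. A bound on the number of latent states makes it polynomial for such pairs of binary models, and we find the exact degree for effect sizes.

## 2. Surgeries, Nudges and Probes

A *model* has finitely many observed variables with finite ranges, listed in causal order. It also has a finite latent state $u$, the joint value of the unobserved common causes, with distribution $p(u)$. We distinguish the *natural value* $a_i$ that the mechanism of the $i$th variable produces from the value $b_i$ that is passed on to later variables. The mechanism is a conditional distribution $p_i(a_i\mid b_{<i},u)$, and without intervention $b_i=a_i$. Two models under comparison always share their observed variables, ranges and order.

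**Definition 1 (Experiments)** *Fix a set $I$ of $k\ge1$ observed variables, the targets.*

1. *A surgery sets any collection of observed variables, in $I$ or not, to values chosen before the run. The experimenter sees $b$. The empty surgery is passive observation.*
2. *A nudge draws $b_i$, for each $i\in I$, from a chosen distribution $\pi_i(b_i\mid a_i,b_{<i})$. The experimenter sees $b$.*
3. *A probe draws $b_i$, for each $i\in I$, from a chosen distribution $\pi_i(b_i\mid a_{\le i},b_{<i})$. The experimenter sees $b$ and the natural values of the targets.*

*A nudge or probe may be accompanied by a surgery outside $I$.*

Formally, a surgery replaces some mechanisms by point masses. Putting $\pi_i=\mathbf 1[b_i=a_i]$ outside $I$, a nudge or probe generates the distribution

$$P(a,b)=\sum_u p(u)\prod_i p_i(a_i\mid b_{<i},u)\,\pi_i(b_i\mid a_{\le i},b_{<i}).\tag{1}$$

Nudges are soft interventions in Eberhardt's sense, and they include the income supplement. Interventions that consult a latent variable, or that send different values along different edges, are outside our scope.

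**Definition 2 (Distinguishability)** *For two models and a class $\mathcal E$ of experiments, $D_{\mathcal E}$ is the largest total variation distance between their outcome distributions in an experiment from $\mathcal E$. $N_{\mathcal E}$ is the least number of runs with which some strategy identifies the true model with error probability at most $1/3$ under either model.*

Each run uses a fresh unit. The strategy may know both models and may choose each experiment at random in the light of earlier results, so randomized trials are included. We call $(T,C)$ an *edge pair* if the two models differ only in the mechanism of the last variable $z$, which is binary, and this mechanism depends on $x$ in $T$ but not in $C$.

Interventions that depend on natural values are well established (Richardson and Robins, 2013; Young et al., 2014). The closest earlier results concern identification. Shpitser and Pearl (2009) note that the effect of a binary treatment on the treated is determined by observation together with experiment. They show that this fails for general treatments, and that additive interventions do not reduce to surgical ones. Ansanelli et al. (2024) show that probes and surgeries separate the same causal *structures*, where a structure is identified with all the data it can generate. These results do not address the size of the difference between two given models, or the amount of data needed to see it.

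## 3. Experimental Distinguishability

Let $v_1,\dots,v_k$ be unobserved fair bits. The observed variables are $y_1,\dots,y_k,x,z$, in that order, and the targets are the $y_i$. The natural value of $y_i$ is $v_i$, and $x$ is a fair bit. All these coins are independent. Let $j$ be the number of indices at which the value passed on by $y_i$ equals $v_i$. For $0<\delta\le1$, Table 1 gives the mechanism of $z$.

| | $p(z=1)$ in $T$ | $p(z=1)$ in $C$ |
|---|---|---|
| $j=0$ | $\delta x$ | $0$ |
| $j\ge1$ | $\frac12+\delta x\left(-\frac13\right)^j$ | $\frac12$ |

Table 1: An edge pair on which nudges have their greatest advantage.

Take $\delta=1$ and flip every $y_i$. Then $z=x$ in $T$ and $z=0$ in $C$, so one run with $x=1$ settles which model is true. No observed variable lies between $x$ and $z$, so the influence displayed is direct.

*How much of this influence can a surgery display?*

The term $(-1/3)^j$ is a product with one factor for each target. If $y_i$ is left alone, its factor is $-1/3$. If $y_i$ is set, its factor is equally likely to be $1$ or $-1/3$, with mean $1/3$. Whichever targets are set, the effect of $x$ on $z$ is therefore $\pm\delta3^{-k}$. With $\delta=1$ and ten targets, every surgical strategy needs more than $10^8$ runs (Appendix B).

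No example does better, apart from a constant factor in the number of runs.

**Theorem 1** *If the $k$ targets are binary, any two models satisfy*

$$D_{\rm nudge}\le3^kD_{\rm surg},\qquad N_{\rm surg}\le28\cdot9^kN_{\rm nudge}^2 .$$

*For every $k\ge1$ and $N\ge2$ there is an edge pair over binary variables with*

$$D_{\rm nudge}=3^kD_{\rm surg}>0,\qquad N_{\rm nudge}\le N,\qquad N_{\rm surg}\ge9^kN^2/96 .$$

The proof is in Appendices A and B. Its starting point is the binary identity noted by Shpitser and Pearl. In our terms, the distribution under a flip is the sum of the distributions under the two surgeries, minus the passive distribution.

In particular, Eberhardt's two models agree under every nudge, since they have $D_{\rm surg}=0$. With binary targets, an edge that a nudge reveals can be hidden from surgery exponentially well, but never perfectly.

## 4. Confounding

In Table 1 the variable $z$ has many parents and many confounders. One might hope that sparse structures behave better. They do not.

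**Proposition 2** *For every $k$ there is an edge pair over binary variables, with $k$ targets, in which every variable has at most four parents, every latent variable has two children, $N_{\rm nudge}=1$ and $N_{\rm surg}\ge4\cdot9^k/81$.*

In this pair (Appendix B), $x$ makes no difference at all to $z$ when the other observed variables are held fixed. Woodward's criterion thus rejects an edge that a single nudged run detects.

What does help is a limit on the total amount of confounding.

**Theorem 3** *Let $2\le K\le n$. Consider edge pairs in which $z$ is preceded by $n$ observed variables, all binary, and the latent state has $K$ values. For any set of targets,*

$$D_{\rm probe}\le D_{\rm surg}\sum_{j=0}^{K-1}4^j\binom nj .$$

*The supremum of $D_{\rm nudge}/D_{\rm surg}$ over these pairs and target sets is at least $\binom{n-1}{K-1}$.*

For fixed $K$ the largest gain is thus $\Theta(n^{K-1})$, for nudges and probes alike. With two binary confounders, as in Eberhardt's example, it is cubic. For fixed $K$ this order is attained even with $D_{\rm nudge}$ bounded away from zero (Appendix C). For a gain exponential in $n$, a number of latent states linear in $n$ is necessary and sufficient, although in that regime our construction has very small effects.

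## 5. Faithfulness

Eberhardt's example satisfies algebraic constraints, so he can exclude it with a strengthened faithfulness assumption that discards a parameter set of measure zero. No such assumption removes our separations in sample size. The inequalities for $N_{\rm nudge}$ and $N_{\rm surg}$ in the second half of Theorem 1 hold throughout a neighborhood of the example in the parameter space of edge pairs (Appendix B). They therefore hold on a set of strictly positive parameterizations that has positive measure.

One could go further and forbid the alternating signs in Table 1. Call an edge pair *one-sided* if $p(z=1\mid b,u)$ is at least as large in $T$ as in $C$ for all $b$ and $u$. Then the contribution of the edge in one latent state cannot offset its contribution in another. This lowers the base of the exponential but does not eliminate it.

**Proposition 4** *For one-sided edge pairs, both halves of Theorem 1 hold with $2^k$ and $4^k$ in place of $3^k$ and $9^k$. The upper bounds also hold for probes.*

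## 6. Stronger Interventions

A probe can ask a patient which treatment she would have chosen and then administer the one indicated by her earlier test results. This is more informative than any nudge, by an exponential factor in the worst case.

**Theorem 5** *Let $\lambda=6+4\sqrt2\approx11.66$. If the $k$ targets are binary, any two models satisfy*

$$D_{\rm probe}\le4^kD_{\rm surg},\qquad N_{\rm surg}\le28\,\lambda^kN_{\rm probe}^2 .$$

*For every $k\ge1$ there is an edge pair over binary variables with $D_{\rm probe}=4^kD_{\rm surg}>0$. For every $k\ge1$ and $N\ge6$ there is one with*

$$N_{\rm probe}\le N,\qquad N_{\rm surg}\ge\lambda^kN^2/324 .$$

The proof is again in Appendices A and B. Squaring the gain in effect size would suggest a sample cost of $16^k$. The true cost is smaller, and we attain the two extremes with different parameters.

It matters here that a surgery is fixed before the run. Suppose the surgeon may instead decide about each variable after seeing the earlier ones. Then the upper bounds of Theorem 1 hold for probes as well, and Table 1 still shows them to be sharp.

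With more than two values, perfect hiding returns, as the non-identification results of Shpitser and Pearl (2009) lead one to expect. Let $v$ be uniform on the integers modulo 3, and let $y$ have natural value $v$. In $C$, let $z$ be a fair coin. In $T$, let $z$ be a fair coin if $y=v$, let $z=x$ if $y=v+1$, and let $z=1-x$ if $y=v+2$. Whether $y$ is set or left alone, $z$ is fair given $x$ and $y$, so $D_{\rm surg}=0$. Yet adding one to $y$ makes $z=x$ in $T$.

We can say exactly which memoryless nudges behave in this way. Let $q(b\mid a)$ be a stochastic matrix. Suppose that for each $b$ the entries $q(b\mid a)$ with $a\ne b$ have a common value $\beta_b$. Then put

$$\alpha=1-\sum_b\beta_b,\qquad \kappa(q)=|\alpha|+\sum_b\beta_b .$$

Otherwise put $\kappa(q)=\infty$.

**Theorem 6** *Let the targets have finite ranges of size at least two. Let $D_q$ be the largest distance obtained by applying fixed matrices $q_i$ independently to the targets, with any surgery elsewhere. If every $\kappa(q_i)$ is finite, any two models satisfy*

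$$D_q\le D_{\rm surg}\prod_i\kappa(q_i),$$

*and some edge pair with $D_q>0$ attains equality. Otherwise some edge pair has $D_{\rm surg}=0<D_q$.*

The proof is in Appendix D. A binary flip has $\kappa=3$. Moving everyone up by one of three income brackets, while leaving the top bracket in place, has $\kappa=\infty$. Eberhardt's own illustration of an easily implemented intervention can therefore reveal edges that every surgery misses.

## 7. Implications for Causal Discovery

The lower bounds allow the scientist to know that the truth is one of two fully specified models. They therefore apply to every discovery procedure that uses surgeries and must decide the edge $x\to z$ correctly in both. A guarantee that surgical experiments identify an edge in the limit is compatible with an exponential disadvantage in sample size.

The upper bounds use a design that requires no knowledge of the model. Each target is independently set to 0, set to 1, or left alone. It is left alone with probability $1/3$ when imitating a nudge, and with probability $2-\sqrt2$ when imitating a probe. From $L$ runs, Appendix A gives an unbiased estimate of the probability of any event in the imitated experiment, with variance at most $9^k/L$ or $\lambda^k/L$ respectively.

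## 8. Conclusion

Eberhardt argued that admitting soft interventions trades the practical appeal of interventionism for the ability to detect more direct causes. The gain in detection survives when we admit only interventions on observed values. For binary targets it is exponential, with the exact bases given in Theorems 1 and 5, and for larger ranges it can be unbounded. For $K$ latent states we have determined the power of $n$ for effect sizes. The exact power for the number of runs remains open.

## Appendix A. Upper Bounds

We use three standard facts about testing (see Tsybakov, 2009, Chapter 2, for the inequalities between divergences). A test with both errors at most $1/3$ requires the two distributions of the full transcript to be at distance at least $1/3$.

**(F1)** $N_{\mathcal E}\ge1/(3D_{\mathcal E})$. Coupling the runs one at a time shows that transcripts of $L$ runs are at distance at most $LD_{\mathcal E}$.

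**(F2)** Suppose a statistic of one randomly chosen surgery has second moment at most $B$ in both models, and its two means differ by $2D$. Then $N_{\rm surg}\le\lceil3B/D^2\rceil$. This is Chebyshev's inequality for the sample mean, with the threshold at the midpoint.

**(F3)** If $\chi^2(P_T\|P_C)\le\varepsilon$ for every surgery, then $N_{\rm surg}\ge2/(9\varepsilon)$. Relative entropy is at most $\chi^2$, so by the chain rule it is at most $L\varepsilon$ for the transcripts. By Pinsker's inequality their distance is at most $\sqrt{L\varepsilon/2}$.

### Theorems 1 and 5

We use importance sampling with signed weights, a device familiar from quasiprobability simulation (Pashayan et al., 2015).

Fix a nudge or probe attaining the maximal distance $D$, and absorb its accompanying surgery into the two models. We may take its rules $\pi_i$ to be deterministic, because a randomized experiment is a mixture of deterministic ones of the same kind and distance is convex. Choose a function $\varphi(a,b)\in[-1,1]$ whose means in the two models differ by $2D$. For a nudge, $\varphi$ depends only on $b$.

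Let $\rho,\sigma>0$ with $2\rho+\sigma=1$. Independently for each target, draw $e_i\in\{0,1,*\}$ with probabilities $\rho,\rho,\sigma$. Set the target to $e_i$, or leave it alone if $e_i=*$. Having seen $b$, compute

$$Z=\sum_a\varphi(a,b)\prod_i\pi_i(b_i\mid a_{\le i},b_{<i})\,\omega_i(a_i).$$

Here $a$ is a summation variable, $\omega_i=1$ outside $I$, and for $i\in I$

$$\omega_i(a_i)=\begin{cases}(2\cdot\mathbf 1[a_i=b_i]-1)/\sigma&\text{if }e_i=*,\\ \mathbf 1[a_i\ne b_i]/\rho&\text{otherwise.}\end{cases}$$

*The mean.* Given $u$ and the run before target $i$, for any fixed bits $a_i$ and $c$,

$$\mathbb E\big[\mathbf 1[b_i=c]\,\omega_i(a_i)\big]=\begin{cases}p_i(c\mid b_{<i},u)&\text{if }a_i=c,\\1-p_i(c\mid b_{<i},u)&\text{if }a_i\ne c.\end{cases}\tag{2}$$

Because the target is binary, both cases equal $p_i(a_i\mid b_{<i},u)$. Multiplying over $i$ and comparing with (1), we see that $\mathbb EZ$ is the mean of $\varphi$ in the imitated experiment.

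*The size.* With $n$ observed variables, define $Z_{n+1}(a)=\varphi(a,b)$ and

$$Z_i(a_{<i})=\sum_{a_i}\pi_i(b_i\mid a_{\le i},b_{<i})\,\omega_i(a_i)\,Z_{i+1}(a_{\le i}),$$

so that $Z=Z_1$. Outside $I$ this sum has one term, with weight one. At a target, once $a_{<i}$ and $b_{<i}$ are fixed, the rule is a map $g:\{0,1\}\to\{0,1\}$. Put

$$W=\sum_{a_i:\,g(a_i)=b_i}|\omega_i(a_i)| .$$

For a nudge, $Z_{i+1}$ does not depend on $a_{\le i}$, so we instead take the absolute value outside this sum.

Suppose every $Z_{i+1}(a_{\le i})$ has conditional second moment at most $B$ given $(u,e_{\le i},b_{\le i})$. By the triangle inequality in $L^2$, $Z_i(a_{<i})$ has second moment at most $BW^2$ under the same conditioning. Given only $(u,e_{<i},b_{<i})$, its second moment is thus at most $B\,\mathbb EW^2$. Likewise, a bound on absolute values grows by a factor of at most $\max W$. The possibilities are:

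| $g$ | $W$ if left alone | $W$ if set | bound on $\mathbb EW^2$ |
|---|---|---|---|
| identity | $1/\sigma$ | $0$ | $1/\sigma$ |
| flip | $1/\sigma$ | $1/\rho$ | $1/\sigma+2/\rho$ |
| constant $c$, nudge | $0$ | $\mathbf 1[b_i=c]/\rho$ | $1/\rho$ |
| constant $c$, probe | $2\cdot\mathbf 1[b_i=c]/\sigma$ | $\mathbf 1[b_i=c]/\rho$ | $4/\sigma+1/\rho$ |

Backward induction gives three bounds.

1. For a nudge, $\rho=\sigma=1/3$ gives $|Z|\le3^k$, and so $\mathbb EZ^2\le9^k$.
2. For a probe, $\rho=1/4$ and $\sigma=1/2$ give $|Z|\le4^k$.
3. For a probe, $\rho=(\sqrt2-1)/2$ and $\sigma=2-\sqrt2$ give $4/\sigma+1/\rho=\lambda$ and $1/\sigma+2/\rho=5+9/\sqrt2<\lambda$. Hence $\mathbb EZ^2\le\lambda^k$.

The two means of $Z$ differ by $2D$, and also by at most $2D_{\rm surg}\max|Z|$. This proves the bounds on distances. If $\mathbb EZ^2\le B$ with $B\ge1$, then (F1) and (F2) give $N_{\rm surg}\le\lceil27BN^2\rceil\le28BN^2$, where $N$ is $N_{\rm nudge}$ or $N_{\rm probe}$. This proves the bounds on runs. ∎

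### Surgeries chosen during the run

The surgeon now keeps one simulated list of natural values, so she knows $g$ on reaching each target.

- If $g$ is the identity, she leaves the target alone and lists $a_i=b_i$, with weight 1.
- If $g$ is the flip, she chooses uniformly among her three actions and lists $a_i=1-b_i$. The weight is 3 if she sets the target and $-3$ otherwise.
- If $g$ is the constant $c$, she chooses uniformly among three options. She sets $c$ and lists $1-c$, with weight 3. Or she leaves the target alone and lists $c$, with weight $3\cdot\mathbf 1[b_i=c]$. Or she leaves it alone and lists $1-c$, with weight $-3\cdot\mathbf 1[b_i=c]$.

As in (2), the expected weight given to $(a_i,g(a_i))$ is $p_i(a_i\mid b_{<i},u)$. So $\varphi$ times the product of the weights is unbiased, and it is bounded by $3^k$. ∎

### Proposition 4, upper bounds

For an edge pair, let $a$ and $b$ range over the variables before $z$, and put

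$$c(u,b)=p(u)\,[p_T(z=1\mid b,u)-p_C(z=1\mid b,u)].$$

Acting on $z$ cannot increase the distance, so we leave it alone. By (1), the distance under a probe is then

$$\sum_{a,b}\prod_i\pi_i(b_i\mid a_{\le i},b_{<i})\,\Big|\sum_uc(u,b)\prod_ip_i(a_i\mid b_{<i},u)\Big| .\tag{3}$$

If $c\ge0$, drop the absolute value, bound $\pi_i$ by 1 for $i\in I$, and sum over $a$. This leaves at most

$$\sum_{u,b}c(u,b)\prod_{i\notin I}p_i(b_i\mid b_{<i},u).$$

For each of the at most $2^k$ values of $b_I$, the remaining sum is the difference in the probability of $z=1$ when the targets are set to $b_I$. Hence $D_{\rm probe}\le2^kD_{\rm surg}$. The bound on runs follows from (F1) and from (F2), applied to the best surgery with $B=1$. Since a probe can imitate a nudge, the same bounds hold for nudges. ∎

## Appendix B. Lower Bounds

A surgery on $z$ makes the members of an edge pair identical, so we ignore such surgeries. Our bounds hold for each value of $x$, whether it is set or observed.

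### Theorem 1 and Proposition 4

Use Table 1. Given everything seen before $z$ in a surgery, the $v_i$ belonging to set targets are independent fair bits. This remains true if the surgery is chosen during the run. By the calculation in Section 3, the conditional probabilities of $z=1$ in the two models differ by $\pm\delta x3^{-k}$. Thus $D_{\rm surg}=\delta3^{-k}$.

In $C$ this conditional probability is $(1-2^{-k})/2$ if all targets are set, and $1/2$ otherwise. It lies in $[1/4,1/2]$. Bernoulli distributions with parameters $p'$ and $p$ have $\chi^2=(p'-p)^2/(p(1-p))$, so every surgery has

$$\chi^2\le\tfrac{16}3\,\delta^29^{-k}.$$

By (F3), $N_{\rm surg}\ge9^k/(24\delta^2)$.

Now set $x=1$ and flip all targets. The event $z=1$ has probability $\delta$ in $T$ and zero in $C$. Together with the upper bound, this gives $D_{\rm nudge}=\delta$. Take $\delta=2/N$ and answer $T$ if the event occurs in any of $N$ runs. The error is at most $e^{-2}<1/3$, and $N_{\rm surg}\ge9^kN^2/96$.

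For Proposition 4, replace $-1/3$ by 0 in Table 1. The pair is now one-sided. The surgical difference is $\delta x2^{-k}$ if all targets are set, and zero otherwise. The rest of the argument is unchanged. ∎

### Theorem 5

Let $1/4\le\theta\le1/2$. The latent variables are independent bits $m$, $v_i$ and $\eta_i$ for $i\le k$, where $m$ and the $v_i$ are fair and $p(\eta_i=0)=\theta$. The observed variables are $r_1,\dots,r_k,y_1,\dots,y_k,x,z$, and the targets are the $y_i$. The natural values are

$$r_i=v_i,\qquad y_i=v_i\oplus m\eta_i,$$

and $x$ is an independent fair bit. In terms of the values passed on, put

$$f=-m\prod_i\mathbf 1[r_i=y_i=v_i]\,(-1)^{\eta_i}.$$

In $C$, the probability of $z=1$ is $1/2$ if $m=0$, and $\delta\,\mathbf 1[f=-1]$ if $m=1$. In $T$, add $\delta xf$. These are valid probabilities for $0<\delta\le1$.

*The probe.* Set $x=1$, record the natural value of each $y_i$, and replace it by $r_i$. The recorded discrepancies between $y_i$ and $r_i$ are $m\eta_i$. When $m=1$, we have $f=1$ if their number is odd and $f=-1$ if it is even. When $m=0$ the models agree. The distance is therefore $\delta/2$.

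The event that the number of discrepancies is odd and $z=1$ is impossible in $C$. In $T$ it has probability

$$\tfrac\delta4\big(1-(2\theta-1)^k\big)\ge\tfrac{3\delta}{16}.$$

With $\delta=6/N$, waiting for this event for $N$ runs has error at most $e^{-9/8}<1/3$.

*The surgeries.* Fix a surgery, and write $o_i$ for the value of $(r_i,y_i)$ that is seen. Define

$$g_i(o_i)=\mathbb E\big[\mathbf 1[o_i\text{ is seen}]\,\mathbf 1[r_i=y_i=v_i]\,(-1)^{\eta_i}\mid m=1\big],\qquad \ell_i(o_i)=P(o_i\mid m=0).$$

The coordinates are independent given $m$. Hence, for either value of $z$,

$$|P_T(o,z\mid x)-P_C(o,z\mid x)|=\frac{\delta x}2\prod_i|g_i(o_i)|,\qquad P_C(o,z\mid x)\ge\frac14\prod_i\ell_i(o_i).$$

The function $g_i$ vanishes unless $r_i=y_i$. On the possible outcomes with $r_i=y_i$ we have:

| variables set | number of outcomes | $g_i$ | $\ell_i$ | $\sum g_i^2/\ell_i$ |
|---|---|---|---|---|
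| neither | 2 | $\theta/2$ | $1/2$ | $\theta^2$ |
| $y_i$ | 1 | $(2\theta-1)/2$ | $1/2$ | $(1-2\theta)^2/2$ |
| $r_i$ | 1 | $\theta/2$ | $1/2$ | $\theta^2/2$ |
| both | at most 1 | $(2\theta-1)/2$ | $1$ | at most $(1-2\theta)^2/4$ |

For $\theta=1/4$, every row has $\sum|g_i|\le1/4$. So $D_{\rm surg}\le(\delta/2)4^{-k}$, and the upper bound forces $D_{\rm probe}=4^kD_{\rm surg}$.

For $\theta=1/(2+\sqrt2)$, we have $\theta^2=(1-2\theta)^2/2=1/\lambda$. Every surgery then satisfies

$$\chi^2\le2\delta^2\prod_i\sum_{o_i:\,g_i(o_i)\ne0}\frac{g_i(o_i)^2}{\ell_i(o_i)}\le2\delta^2\lambda^{-k}.$$

By (F3), $N_{\rm surg}\ge\lambda^k/(9\delta^2)=\lambda^kN^2/324$. ∎

### Proposition 2

Keep $v_i$, $y_i$ and $x$ from Section 3. Add independent latent fair signs $w_1,\dots,w_k$, and put $w_0=1$. Between the $y_i$ and $x$, insert observed signs

$$s_i=w_{i-1}w_i\xi_i .$$

Here $\xi_i$ is a random sign generated privately within the mechanism of $s_i$, with mean 1 if $y_i\ne v_i$ and mean $-1/3$ otherwise. Let $z=w_k$ in $C$ and $z=(-1)^xw_k$ in $T$. The conditions on parents and children hold by inspection.

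If we set $x=1$ and flip every $y_i$, then $z\prod_is_i$ equals 1 in $C$ and $-1$ in $T$. Hence $N_{\rm nudge}=1$.

The increments $w_{i-1}w_i$ are independent fair signs with product $w_k$. If a surgery sets some $s_i$, the $i$th increment affects nothing seen before $z$, so $z$ is conditionally fair in both models. If it sets no $s_i$, then $s$ is independent of $(x,y,v,\xi)$, and $w_k=\prod_is_i\xi_i$. As in Section 3, the conditional mean of $z$ is then $\pm3^{-k}$ in each model. Thus

$$\chi^2\le\frac{4\cdot9^{-k}}{1-9^{-k}}\le\frac92\cdot9^{-k},$$

and (F3) gives the claim. ∎

### Perturbations

For a fixed number of runs there are finitely many deterministic surgical strategies, and randomization cannot increase the largest distance between transcripts. That largest distance is therefore continuous in the parameters. By (F3) it is strictly below $1/3$ for each of the finitely many run counts below the stated lower bound. The errors of the soft tests are also continuous and strictly below $1/3$. Both properties persist in a neighborhood of each example above, as claimed in Section 5.

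## Appendix C. Few Latent States

It is known that moments of low order determine a mixture of few product distributions (Chen and Moitra, 2019; Gordon and Schulman, 2022). Theorem 3 needs a quantitative version that permits causal relations among the observed variables. We obtain it by an expansion in the manner of Newton interpolation.

### Upper bound

We may take all $n$ variables as targets. Number the latent states $1,\dots,K$. Fix $(a,b)$ and write $f_i(u)=p_i(a_i\mid b_{<i},u)$. For $J=\{i_1<\dots<i_j\}$, let $\ell_J(i)$ be one plus the number of elements of $J$ below $i$. Then

$$\prod_if_i(u)=\sum_{|J|<K}\ \prod_{l=1}^{|J|}\big(f_{i_l}(u)-f_{i_l}(l)\big)\prod_{i\notin J}f_i(\ell_J(i)).\tag{4}$$

To see this, expand from left to right. In a term that already contains $l-1$ differences, split the next factor as $f_i(l)+(f_i(u)-f_i(l))$. A term that acquires $K$ differences vanishes, since its $u$th difference is zero.

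Let $h_i(u)=p_i(b_i\mid b_{<i},u)$. For any set $A$, consider the surgery that sets the variables outside $A$ to their values in $b$. The probabilities of seeing $b$ and $z=1$ in the two models differ by $\sum_uc(u,b)\prod_{i\in A}h_i(u)$, so this quantity is at most $D_{\rm surg}$ in absolute value.

Since the variables are binary, $f_i$ is either $h_i$ or $1-h_i$. Expanding the $j$ differences gives $2^j$ terms with coefficients in $[-1,1]$, so

$$\Big|\sum_uc(u,b)\prod_{l=1}^j\big(f_{i_l}(u)-f_{i_l}(l)\big)\Big|\le2^jD_{\rm surg}.$$

Insert (4) into (3). The set $J$ contributes at most

$$2^jD_{\rm surg}\sum_{a,b}\prod_i\pi_i(b_i\mid a_{\le i},b_{<i})\prod_{i\notin J}p_i(a_i\mid b_{<i},\ell_J(i)).$$

Sum in the order $b_n,a_n,\dots,b_1,a_1$. Each step gives a factor 1, except that each $a_i$ with $i\in J$ gives a factor 2. The contribution is at most $4^jD_{\rm surg}$, and summing over $J$ proves the bound.

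### Lower bound

Put $k=n-1$ and $r=K-1$, and let $0<t\le1/r$. Let $u$ be binomial with parameters $r$ and $1/2$. Given $u$, let the targets $y_1,\dots,y_k$ be independent with $p(y_i=1)=tu$, and let $x$ be an independent fair bit. In $C$, $z$ is fair. In $T$,

$$p(z=1\mid x,y,u)=\tfrac12+\tfrac x2(-1)^u\prod_iy_i .$$

Let $\mu_j=\mathbb E[(-1)^u(tu)^j]$. Up to the factor $(-1/2)^r$, this is an $r$th finite difference. Hence $\mu_j=0$ for $j<r$ and $|\mu_r|=r!\,(t/2)^r$. Also $|\mu_j|\le(tr)^j$.

A surgery that sets a target to 0 shows no difference. One that leaves $j$ targets alone and sets the others to 1 has distance at most $|\mu_j|/2$, with equality when $x$ is set to 1. So $D_{\rm surg}=\max_{j\le k}|\mu_j|/2$. Flipping all targets with $x=1$ gives distance

$$\tfrac12\big|\mathbb E[(-1)^u(1-tu)^k]\big|=\tfrac12\Big|\sum_j(-1)^j\binom kj\mu_j\Big| .$$

As $t\to0$, the term $j=r$ dominates both expressions, and their ratio tends to $\binom kr$. This proves Theorem 3. ∎

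If instead $t=1/k$, then $D_{\rm surg}\le\frac12(r/k)^r$. As $k$ grows with $r$ fixed, the distance under the flip tends to $\frac12\big((1-e^{-1})/2\big)^r>0$. This proves the remark following the theorem.

## Appendix D. Larger Ranges

If $\kappa(q_i)$ is finite, then $q_i(b\mid a)=\beta_b+\alpha\mathbf 1[a=b]$, because each row sums to one. The nudged mechanism is therefore

$$\sum_c\beta_c\mathbf 1[b_i=c]+\alpha\,p_i(b_i\mid b_{<i},u).$$

Multiplying out expresses the nudged distribution as a linear combination of surgical distributions. The coefficients do not depend on the model, and their absolute values sum to $\prod_i\kappa(q_i)$. This proves the upper bound of Theorem 6.

For the examples, let $y_i$ have natural value $v_i$, where the latent $v_i$ are independent and uniform on ranges of size $d_i$. Let $x$ be an independent fair bit. Let $z$ be fair in $C$, and in $T$ let

$$p(z=1\mid x,y,v)=\tfrac12+\tfrac x2\prod_ih_i(v_i,y_i).$$

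Suppose first that every $\kappa(q_i)$ is finite. If $q_i$ has $\alpha\ge0$, then $\kappa(q_i)=1$, and we take $h_i=\gamma_i=1$. If $\alpha<0$, put $\gamma_i=(d_i-1)/(d_i+1)$, and let $h_i$ equal $-\gamma_i$ when $y_i=v_i$ and 1 otherwise. The conditional mean of this $h_i$ is $-\gamma_i$ when the target is left alone and $\gamma_i$ when it is set. Under the nudge its mean is

$$\gamma_i\sum_b\beta_b-\alpha\gamma_i=\gamma_i\kappa(q_i).$$

Thus $D_{\rm surg}=\frac12\prod_i\gamma_i$ and $D_q\ge\frac12\prod_i\gamma_i\kappa(q_i)$, which gives equality.

If some $\kappa(q_i)$ is infinite, choose $a,a'\ne b$ with $q_i(b\mid a)\ne q_i(b\mid a')$. Take

$$h_i(v,y)=\mathbf 1[y=b]\,\big(\mathbf 1[v=a]-\mathbf 1[v=a']\big),$$

and let the other factors be 1. The conditional mean of $h_i$ is zero in every surgery. Under the nudge its mean is $(q_i(b\mid a)-q_i(b\mid a'))/d_i\ne0$. Hence $D_{\rm surg}=0<D_q$. ∎

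## References

M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686, 2024.

S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC '19*, 2019.

F. Eberhardt. Direct cause. Manuscript, PhilSci-Archive 9502.

S. L. Gordon and L. J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Transactions on Information Theory*, 68, 2022.

H. Pashayan, J. J. Wallman, and S. D. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Physical Review Letters*, 115:070501, 2015.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs): A unification of the counterfactual and graphical approaches to causality. Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

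I. Shpitser and J. Pearl. Effects of treatment on the treated: Identification and generalization. In *UAI '09*, 2009.

A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

J. Woodward. *Making Things Happen.* Oxford University Press, 2003.

J. G. Young, M. A. Hernán, and J. M. Robins. Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. *Epidemiologic Methods*, 3:1–19, 2014.
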